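\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Un}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\step}[1]{\medskip\noindent\textbf{\underline{#1 :}}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title[Escaping roots of a Kac polynomial]{The escaping roots of an overcrowded complex Kac polynomial}
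\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We condition a Kac polynomial with standard complex Gaussian coefficients to have exactly $m$ roots in a centred disk of fixed radius $y<1$, with $m\to\infty$, and ask where its $k$ other roots go. For fixed $k$, they cross the unit circle and land beyond the circle of radius $1/y$; after inversion, their limit law is a tilted truncation of the Circular Symplectic Ensemble. For $k\to\infty$, they equidistribute on the circle of radius $\min(1/y,m^{1/(2k)})$. We give an equivalent of the probability of the conditioning, uniformly in $k$. It agrees with the one for the Gaussian power series exactly when $2k\log(1/y)-\log m+\frac12\log\log\log m\to+\infty$, and the transition is described by a critical Gaussian multiplicative chaos.
\end{abstract}

\maketitle

\section{Introduction}

Let $(G_j)_{j\ge0}$ be independent standard complex Gaussian variables, and let
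\[
P_n(z):=\sum_{j=0}^nG_jz^j=G_n\prod_{j=1}^n(z-Z_{j,n}),\qquad |Z_{1,n}|<\dots<|Z_{n,n}|,
\]
be the complex Kac polynomial. Most of its roots lie close to the unit circle \cite{HN}. We fix $y\in(0,1)$ throughout, set $q:=y^2$, and denote by $N_n$ the number of roots of modulus at most $y$. It converges to the number $N_\infty$ of such zeroes of $\sum_{j\ge0}G_jz^j$ (see \cite{Bu}), whose law is known.

\begin{theorem}[Peres--Vir\'ag \cite{PV}]
$N_\infty$ has the law of a sum of independent Bernoulli variables of parameters $q,q^2,\dots$ In particular, with $(q;q)_\infty:=\prod_{j\ge1}(1-q^j)$,
\begin{equation}\label{PV}
\Pp(N_\infty=m)\sim q^{m(m+1)/2}/(q;q)_\infty\qquad(m\to\infty).
\end{equation}
\end{theorem}

Barhoumi-Andr\'eani \cite{BA} considered the event $\{N_n=n\}$ that even the largest root has modulus at most $y$, and linked it to truncated Haar unitary matrices. Suppose that we constrain only the second largest root. \emph{Where does the largest one go?} More generally, on the event
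\[
A_{m,k}:=\{N_{m+k}=m\},
\]
where are the $k$ largest roots of $P_{m+k}$? We list them in uniformly random order as $W_1,\dots,W_k$ and call them the \emph{escaping roots}. One might expect them to stay near the unit circle, or to be pushed to infinity by the other roots. For fixed $k$ they do neither.

\begin{theorem}[A fixed number of escaping roots]\label{ThmFixed}
Fix $y\in(0,1)$ and $k\ge0$. On the $k$-th power $\D^k$ of the open unit disk, set
\[
w_k(v):=\frac1{k!\,\pi^k}\prod_{a<b}|v_a-v_b|^2\prod_{a,b=1}^k\frac{1-v_a\overline{v_b}}{(1-qv_a\overline{v_b})^2},\qquad I_k:=\int_{\D^k}w_k(v)\,dv,
\]
with $I_0:=1$. Then, as $n\to\infty$,
\[
\Pp(|Z_{n-k,n}|\le y)\sim\Pp(A_{n-k,k})\sim I_k\,n^k\,y^{(n-k)(n-k+1)+k(k+1)}\prod_{j\ge1}\Big(1+\frac{nq^j}{j}\Big)^{-1}.
\]
Conditionally on either event, the law of $(1/(yW_a))_{a\le k}$ converges in total variation to the law of density $w_k/I_k$ on $\D^k$.
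\end{theorem}

Thus the annulus $y<|z|<1/y$, which normally contains almost all the roots, is empty with probability tending to one, although the conditioning leaves $k$ roots free to be there. Without its denominator $\prod(1-qv_a\overline{v_b})^2$, the density $w_k$ is proportional to the eigenvalue density of the truncated Circular \emph{Symplectic} Ensemble found by Killip and Kozhan \cite{KK}. The next theorem treats every $k$.

\begin{theorem}[The forbidden annulus]\label{ThmAnnulus}
Fix $y,\eta\in(0,1)$. Let $m\to\infty$, let $k=k(m)\ge1$ be arbitrary, and set
\[
\varrho:=\min\big(1/y,\ m^{1/(2k)}\big).
\]
Conditionally on $A_{m,k}$, we have $\min_a|W_a|\ge(1-\eta)\varrho$ with probability tending to one. If moreover $k\to\infty$, then $\frac1k\sum_a\delta_{W_a/\varrho}$ converges weakly, in probability, to the uniform measure on the unit circle.
\end{theorem}

The probability of $A_{m,k}$ also changes behaviour when $m^{1/(2k)}$ is close to $1/y$. Let $\xi=(\xi_j)_{j\ge1}$ be independent standard complex Gaussian variables. Let $\cP_k$ be the set of polynomials $R$ of degree at most $k$ with $R(0)=1$, and $\|\cdot\|$ the $L^2$ norm for the uniform probability on the unit circle. For a sequence $x=(x_j)_{j\ge1}$, define
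\begin{equation}\label{Defs}
g_x(z):=\sum_{j\ge1}\frac{x_j}{\sqrt j}(yz)^j,\qquad S(x):=\sum_{j\ge1}q^j|x_j|^2,\qquad \eps_k(x):=\min_{R\in\cP_k}\|e^{-g_x}R-1\|^2 .
\end{equation}
Define also the critical Gaussian multiplicative chaos (a limit in probability)
\[
\nu(d\theta):=\lim_{s\uparrow1}\,(1-s^2)\sqrt{\log\tfrac1{1-s^2}}\ \Big|\exp\sum_{j\ge1}\sqrt{\tfrac{1-q^j}{j}}\,\xi_js^je^{\ii j\theta}\Big|^2\frac{d\theta}{2\pi},
\]
and set
\[
\cT:=\Big(y^{l+l'}\int e^{\ii(l'-l)\theta}\nu(d\theta)\Big)_{l,l'\ge1},\qquad\Psi(t):=\E\Big[\frac1{\det(I+t\cT)}\Big].
\]
The function $\Psi$ is continuous and strictly decreasing, with $\Psi(0)=1$ and $\Psi(\infty)=0$.

\begin{theorem}[Precise large deviations and transition]\label{ThmUniform}
Fix $y\in(0,1)$. As $m\to\infty$, uniformly in $k\ge0$,
\begin{equation}\label{Master}
\Pp(A_{m,k})=(1+o(1))\,q^{m(m+1)/2}\ \E\big[e^{S(\xi)-m\eps_k(\xi)}\big],
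\end{equation}
and, uniformly in $k\ge2$,
\begin{equation}\label{Transition}
\frac{\Pp(N_{m+k}=m)}{\Pp(N_\infty=m)}=\Psi\Big(\frac{mq^k}{\sqrt{\log k}}\Big)+o(1).
\end{equation}
In particular, this ratio tends to $1$ if and only if $k\log(1/q)-\log m+\frac12\log\log\log m$ tends to $+\infty$, and to $0$ if and only if the same quantity tends to $-\infty$.
\end{theorem}

Forbidden regions for conditioned Gaussian zeroes were discovered by Ghosh and Nishry \cite{GN} and studied further by Nishry and Wennman \cite{NW}. They come from a variational problem for the macroscopic distribution of the zeroes. For Kac polynomials, the corresponding large deviation principle \cite{ZZ,BZ} has speed $n^2$ and says nothing about $o(n)$ of the roots. Our annulus reaches beyond the unit circle only when $k=O(\log n)$, so it is invisible at that scale. For overcrowding of the zeroes of infinite Gaussian series, see \cite{PV,Kr,MW}. We know of no earlier result on the escaping roots in this regime, or on the degree needed for \eqref{PV} to hold for $P_n$.

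\begin{remark}
For $k=0$, Theorem \ref{ThmFixed} disagrees with \cite[Theorem 1.3]{BA} (June 2017 version). That statement has a factor $n^{-n-1}$, whereas our product is $\exp(-\Theta(\log^2n))$. In the last display of the proof given there, the sum $\sum_jy^{2j}|e_j|^2$ acquires a spurious factor $y^{-2n}$, which invalidates the bound on the remainder. We borrow from \cite{BA} the idea of rescaling the roots to a truncated unitary ensemble, but none of its estimates.
\end{remark}

The mechanism is as follows. Reflecting the $m$ inner roots in the unit circle gives a polynomial $F$ with no zero in $|z|<1/y$. If $Q$ is the factor of $P_n$ carrying the escaping roots, we show that the conditioning makes $FQ$ almost constant. Hence $Q$ approximates a multiple of $1/F$, which is analytic and zero-free up to the radius $1/y$.

The article is organised as follows. Section \ref{SecLaw} simplifies the conditional law of the polynomial. Section \ref{SecLD} proves Theorem \ref{ThmUniform}, and Section \ref{SecEsc} proves Theorems \ref{ThmFixed} and \ref{ThmAnnulus}. We end with some questions, and with an annex on the traces of truncated unitary matrices.

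\section*{Notations and properties}

We set
\[
n:=m+k,\qquad r:=\sqrt y,\qquad L:=\log m,\qquad K:=\lceil L^2\rceil,
\]
so that $q<y<r<1$, and we take $m$ large. Constants $c,C>0$ depend only on $y$, and estimates are uniform in $k$. A quantity is \emph{negligible} if it is $O(e^{-cL^4})$. The closed disk of radius $t$ is $\D(t)$. For $f=\sum_jf_jz^j$ we write $\|f\|_1:=\sum_j|f_j|$. For a sequence $x$ we write $|x|^2:=\sum_{j\le K}|x_j|^2$. The Vandermonde determinant is $\Delta$. Lebesgue measure on the coefficients of $R=\prod_a(1-u_az)\in\cP_k$ is $dR=|\Delta(u)|^2du/k!$.

For $\beta=2$ and $\beta=4$, the function
\begin{equation}\label{Beta}
\Big(\frac{\beta}{2\pi}\Big)^m|\Delta(X)|^2\prod_{i,l=1}^m(1-X_i\overline{X_l})^{\beta/2-1}
\end{equation}
is a probability density on $\D^m$ \cite[Theorem 1.2]{KK}. We write $\Pp_m$, $\E_m$ for the case $\beta=2$. This is the law of the eigenvalues of the $m\times m$ corner of a Haar unitary matrix of size $m+1$ \cite{ZS}. To $X\in\D^m$ we attach
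\[
x_j:=\frac1{\sqrt j}\sum_{i=1}^m\overline{X_i}^{\,j},\qquad F(z):=\prod_{i=1}^m(1-y\overline{X_i}z)=e^{-g_x(z)},\qquad M:=\sum_{j\ge1}r^j|x_j|,
\]
and we abbreviate \eqref{Defs} to $g,S,\eps_k$. Since $|x_j|\le m$,
\[
S\le q|x|^2+1,\qquad\sup_{\D(1/r)}|g|\le M\le C\min(1+|x|,m).
\]
We call $X$ \emph{tame} if $|x|\le L^2$.

The Schur functions $s_\lambda$ satisfy the Cauchy identity \cite{Ma}
\begin{equation}\label{Cauchy}
\sum_\lambda t^{|\lambda|}|s_\lambda(X)|^2=\prod_{i,l}\frac1{1-tX_i\overline{X_l}}=\exp\sum_{j\ge1}t^j|x_j|^2\qquad(0\le t<1).
\end{equation}
For a radial measure $\omega$, they are orthogonal with respect to $|\Delta|^2\omega^{\otimes k}$, and
\begin{equation}\label{Orth}
\frac1{k!}\int|s_\lambda\Delta|^2d\omega^{\otimes k}=\prod_{a=1}^k\int|u|^{2(\lambda_a+k-a)}\omega(du).
\end{equation}

\section{The law of the overcrowded polynomial}\label{SecLaw}

\subsection{An exact formula}
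On $A_{m,k}$, write $P_n(z)=Q(z)\prod_{i\le m}(z-yX_i)$, where $X\in\D^m$ is in random order and $Q$ has no zero in $\D(y)$. Let $\mu$ be $q^{-m(m+1)/2}$ times the distribution of $(X,Q)$ restricted to $A_{m,k}$. Its total mass is $|\mu|=q^{-m(m+1)/2}\,\Pp(A_{m,k})$.

The map $(z_1,\dots,z_m,Q)\mapsto Q\prod_i(z-z_i)$ is $m!$-to-one on this set, with complex Jacobian $\pm\Delta(z_1,\dots,z_m)\prod_iQ(z_i)$. Moreover $\|P_n\|=\|FQ\|$. Therefore
\[
\mu(dX,dQ)=\Pp_m(dX)\,\frac{\prod_i|Q(yX_i)|^2}{m!}\,e^{-\|FQ\|^2}\,\Un_{\{Q\ne0\text{ on }\D(y)\}}\frac{dQ}{\pi^{k+1}} .
\]
We use two forms of this identity. Setting $R:=Q/Q(0)$ and integrating out $Q(0)$ gives
\begin{equation}\label{FormR}
\mu(dX,dR)=\Pp_m(dX)\,\frac{n!}{m!}\,\frac{\prod_i|R(yX_i)|^2}{\|FR\|^{2n+2}}\,\Un_{\{R\ne0\text{ on }\D(y)\}}\frac{dR}{\pi^k}.
\end{equation}
Next, let $V$ be the span of $F,zF,\dots,z^kF$, let $T_k$ be the Gram determinant of these vectors, and let $\gamma_V$ be the standard complex Gaussian measure on $(V,\|\cdot\|)$. By \eqref{Cauchy}, $\prod_iF(yX_i)=e^{-S}$. In terms of $f:=FQ$, we get
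\begin{equation}\label{Formf}
\mu(dX,df)=\Pp_m(dX)\,\frac{e^{2S}}{T_k}\,\frac{\prod_i|f(yX_i)|^2}{m!}\,\Un_{\{f\ne0\text{ on }\D(y)\}}\,\gamma_V(df).
\end{equation}

\subsection{Three estimates}

\begin{lemma}\label{LemMoments}
If $0\le t_j<1$ for all $j$, then $\E_m\exp\sum_jt_j|x_j|^2\le\prod_j(1-t_j)^{-1}$.
\end{lemma}

\begin{proof}
For a finitely supported sequence $\alpha$, the Cauchy identity for symmetric functions gives $\exp\sum_j\alpha_j\overline{x_j}=\sum_\lambda\kappa_\lambda s_\lambda(X)$ with $\sum_\lambda|\kappa_\lambda|^2=\exp\sum_j|\alpha_j|^2$. By \eqref{Orth}, $\E_m|s_\lambda|^2\le1$. Hence $\E_m\exp(2\Re\sum_j\alpha_j\overline{x_j})\le\exp\sum_j|\alpha_j|^2$. Average over $\alpha_j=\sqrt{t_j}\,\xi_j\Un_{\{j\le J\}}$ and let $J\to\infty$.
\end{proof}

\begin{lemma}\label{LemToeplitz}
We have $T_k\le e^S$. If $k\ge4M/\log(1/y)$, then $e^S/T_k\le C$. If $X$ is tame, then
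\[
\log(e^S/T_k)\le CL^4\min(\eps_k,1)+1/m .
\]
\end{lemma}

\begin{proof}
The squared distance from $F$ to the span of $zF,\dots,z^lF$ is $T_l/T_{l-1}=1+\eps_l$. The strong Szeg\H{o} theorem \cite[Chapter 6]{Si} gives $T_l\to\exp\sum_jj|g_j|^2=e^S$. Thus $e^S/T_k=\prod_{l>k}(1+\eps_l)$. Taking for $R$ the Taylor polynomial of $e^g$, and using $|g|\le M$ on $\D(1/r)$, we find $\eps_l\le e^{4M}y^l$. This proves the first two claims.

If $X$ is tame, the terms $\log(1+\eps_l)$ with $l>CL^2$ sum to at most $1/m$. Each other term with $l>k$ is at most $\log(1+\eps_k)\le\min(\eps_k,CL^2)$.
\end{proof}

Set $\delta:=(1-y)/3$ and $D(f):=\sum_{j\ge1}y^j|f_j|^2$.

\begin{lemma}\label{LemPer}
Let $\eps\in[0,1]$, and let $V'$ be any finite-dimensional space of polynomials on which $\|f-f_0\|^2\ge\eps|f_0|^2$. For every $X\in\D^m$,
\[
\int\frac{\prod_i|f(yX_i)|^2}{m!}\,e^{\delta D(f)}\gamma_{V'}(df)\le C(1+\delta\eps)^{-m}e^{CL|x|^2/m}.
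\]
\end{lemma}

\begin{proof}
The measure $e^{\delta D}\gamma_{V'}$ has mass at most $\prod_{j\ge1}(1-\delta y^j)^{-1}$, by interlacing of eigenvalues. It is proportional to the Gaussian measure on $V'$ with quadratic form
\[
\|f\|^2-\delta D(f)\ge(1+\delta\eps)|f_0|^2+(1-2\delta)\|f-f_0\|^2\ge(1+\delta\eps)\sum_{j\ge0}y^j|f_j|^2 .
\]
Under this Gaussian measure, the covariance matrix of $(f(yX_i))_i$ is therefore at most $(1+\delta\eps)^{-1}\Gamma$, where $\Gamma_{il}:=(1-yX_i\overline{X_l})^{-1}$. By Wick's formula, the mean of $\prod_i|f(yX_i)|^2$ is the permanent of the covariance matrix. The permanent is monotone on positive semidefinite matrices, so it remains to bound $\per\Gamma$.

Borchardt's identity $\det(\Gamma_{il}^2)=\det\Gamma\,\per\Gamma$ (see \cite{PV}) and the Cauchy--Binet formula give
\[
\frac{\per\Gamma}{m!}=\frac{\sum_\lambda y^{|\lambda|}|s_\lambda(X)|^2\prod_{i=1}^m\big(1+\frac{\lambda_i}{m-i+1}\big)}{\sum_\lambda y^{|\lambda|}|s_\lambda(X)|^2}.
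\]
By Chebyshev's sum inequality, the product is at most $e^{\sigma|\lambda|}$, with $\sigma:=\frac1m\sum_{i\le m}\frac1i\le2L/m$. By \eqref{Cauchy}, the ratio is then at most $\exp\sum_j(e^{\sigma j}-1)y^j|x_j|^2\le Ce^{CL|x|^2/m}$.
\end{proof}

\subsection{Removing the interaction}
We now show that in \eqref{Formf} one may replace every $f(yX_i)$ by $f_0$ and drop the indicator. Define
\begin{gather*}
\tilde\mu(dX,df):=\Un_{\{X\text{ tame}\}}\Pp_m(dX)\,e^S\,\frac{|f_0|^{2m}}{m!}\,\gamma_V(df),\\
\cG:=\{X\text{ tame},\ m\eps_k\le L^4,\ D(f)\le L^4,\ |f_0|^2\ge m/8\}.
\end{gather*}

\begin{proposition}\label{PropRed}
Uniformly on $\cG$, we have $d\mu/d\tilde\mu=1+o(1)$. Both $\mu(\cG^c)$ and $\tilde\mu(\cG^c)$ are negligible.
\end{proposition}

\begin{proof}
We treat $\cG$ first, then its complement.

\step{Main contribution} On $\cG$, Lemma \ref{LemToeplitz} gives $e^S/T_k=1+o(1)$. By the Cauchy--Schwarz inequality, $h:=f/f_0-1$ satisfies $\sum_j|h_j|y^{3j/4}\le CL^2/\sqrt m$. So $f$ has no zero in $\D(y)$. This weighted norm is submultiplicative, so $\ell:=\log(1+h)$ satisfies the same bound. Hence
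\[
\sum_i\ell(yX_i)=\sum_{j\ge1}\ell_jy^j\sqrt j\,\overline{x_j}=O(L^4/\sqrt m),
\]
and $\prod_i|f(yX_i)|^2=(1+o(1))|f_0|^{2m}$.

\step{Remainder, $X$ tame} Lemma \ref{LemPer} applies to $V$ with $\eps=\min(\eps_k,1)$. Together with Lemmas \ref{LemMoments} and \ref{LemToeplitz}, it gives
\[
\int_{\{X\text{ tame}\}}e^{\delta D(f)+cm\min(\eps_k,1)}\,d\mu\le C\,\E_me^S\le C.
\]
The same holds for $\tilde\mu$: apply Lemma \ref{LemPer} to the same space, with all evaluation points at $0$. So the part where $m\eps_k>L^4$ or $D(f)>L^4$ is negligible. If $D(f)\le L^4$ and $|f_0|^2<m/8$, then $|f|^2\le m/4$ on $\D(y)$. This part has mass at most $e^{CL^4}(m/4)^m/m!\le e^{CL^4}(e/4)^m$ for both measures.

\step{Remainder, $X$ not tame} Let $p(X)$ be the density of the first marginal of $\mu$ with respect to $\Pp_m$. If $k\ge4M/\log(1/y)$, Lemmas \ref{LemToeplitz} and \ref{LemPer} give $p(X)\le Ce^{S+CL|x|^2/m}$.

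For smaller $k$ we use \eqref{FormR}, with $R=\prod_a(1-u_az)$, and compare it with an integral of the Mahler measure, of the type computed in \cite{CV}. Jensen's formula gives $\|FR\|\ge\prod_a\max(1,|u_a|)$. By the dual Cauchy identity,
\[
\prod_iR(yX_i)=\sum_\lambda(-y)^{|\lambda|}s_\lambda(X)s_{\lambda'}(u),
\]
where $\lambda$ has at most $m$ rows and $k$ columns. For $0\le j<n$,
\[
\int_{\mathbb C}\frac{|u|^{2j}}{\max(1,|u|)^{2n+2}}\frac{du}\pi=\frac1{j+1}+\frac1{n-j}\le2 .
\]
So \eqref{Orth} and \eqref{Cauchy} give $p(X)\le(2n)^ke^S$. Since $k\le CM$, this is at most $e^{S+CL(1+|x|)}$.

In both cases $p(X)\le e^{y|x|^2}$ when $|x|>L^2$, because $q<y$. By Lemma \ref{LemMoments}, $\mu(|x|>L^2)\le e^{-(r-y)L^4}(1-r)^{-K}$, which is negligible.
\end{proof}

The measure $\tilde\mu$ is explicit. Let $H$ be the element of $V$ of least norm with $H(0)=1$. Then $\|H-1\|^2=\eps_k$, and $H$ is orthogonal to $V_0:=\{f\in V:f_0=0\}$. Hence
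\begin{equation}\label{Marginal}
\tilde\mu(dX)=\Un_{\{X\text{ tame}\}}\,e^S(1+\eps_k)^{-m}\,\Pp_m(dX),
\end{equation}
and, given $X$,
\begin{equation}\label{Decomp}
f=f_0H+\Xi,
\end{equation}
where $(1+\eps_k)|f_0|^2$ has the Gamma law of parameter $m+1$, and $\Xi$ is independent of $f_0$ with law $\gamma_{V_0}$.

\section{Precise large deviations and transition}\label{SecLD}

\subsection{The uniform equivalent}
The next lemma, proved in the annex, replaces $x$ by a Gaussian sequence. Set $d(x,x'):=\sum_jy^j|x_j-x_j'|$.

\begin{lemma}\label{LemGauss}
Let $\phi$ be a measurable function of $x$ with values in $[0,e^{L^4}]$. Suppose that $\phi(x)\le(1+m^{-1/7})\phi(x')+e^{-L^5}$ whenever $d(x,x')\le m^{-2/3}$. Then, uniformly in $\phi$,
\[
\E_m\phi(x)=(1+o(1))\,\E\phi(\xi)+O(e^{-L^5}).
\]
\end{lemma}

It applies to the functions
\[
\phi(x)=e^{\min(S(x),L^4)-m\eps_k(x)}\qquad\text{and}\qquad\phi_a(x)=e^{-m\|a-g_x\|^2}\quad(a\in L^2).
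\]
Indeed, $d:=d(x,x')$ bounds both $\|g_x-g_{x'}\|_1$ and $|\sqrt{S(x)}-\sqrt{S(x')}|$. Using the same $R$ for $x$ and $x'$ gives $\sqrt{\eps_k(x')}\le e^d\sqrt{\eps_k(x)}+e^d-1$. If $m\eps_k(x)>2L^5$, then $\phi(x)\le e^{-L^5}$. Otherwise $\log\phi(x)-\log\phi(x')\le CL^3m^{-1/6}$. The argument for $\phi_a$ is the same.

\begin{proof}[Proof of \eqref{Master}]
If $m\eps_k\le L^4$, then $(1+\eps_k)^{-m}\sim e^{-m\eps_k}$; otherwise both are negligible. Also $S\le L^4$ for tame $X$, and $\E_m[e^S\Un_{\{|x|>L^2\}}]$ is negligible by Lemma \ref{LemMoments}. Proposition \ref{PropRed} and \eqref{Marginal} thus give $|\mu|=(1+o(1))\E_m\phi(x)$, up to a negligible term. Apply Lemma \ref{LemGauss}, and remove the truncation of $S$ using $\E e^{S(\xi)/y}<\infty$. We obtain $|\mu|=(1+o(1))\E e^{S(\xi)-m\eps_k(\xi)}$, up to a negligible term.

With probability at least $e^{-CL^3}$, we have $|\xi_j|\le1/m$ for $j\le K$ and $|\xi_j|\le j$ for $j>K$. On this event $\eps_k(\xi)\le\|e^{-g_\xi}-1\|^2\le C/m^2$. So the expectation is at least $e^{-CL^3}$, and it absorbs the negligible term.
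\end{proof}

In particular,
\begin{equation}\label{Lower}
|\mu|\ge e^{-CL^3},
\end{equation}
so negligible terms do not affect the conditional law $\mu/|\mu|$.

\subsection{The transition}
Write $\exp\sum_j\xi_jz^j/\sqrt j=\sum_{l\ge0}c_lz^l$. This is the critical holomorphic multiplicative chaos of \cite{NPS}. We use two results about it.
\begin{itemize}
\item Soundararajan and Zaman \cite[Corollary 1.1]{SZ}: $\E|c_l|\le C(\log(l+2))^{-1/4}$.
\item Atherfold and Najnudel \cite[Proposition 1, Theorems 1 and 2]{AN}: as $s\uparrow1$, the measures
\[
(1-s^2)\sqrt{\log\tfrac1{1-s^2}}\ \Big|\sum_lc_ls^le^{\ii l\theta}\Big|^2\frac{d\theta}{2\pi}
\]
converge in probability to a finite, almost surely nonzero measure $\cM$. Given $\xi$, let $B$ be a complex Gaussian white noise of intensity $\cM$. As $k\to\infty$, the finite-dimensional laws of $((\log k)^{1/4}c_{k+l})_{l\in\mathbb Z}$ converge to those of $(\int e^{-\ii l\theta}dB)_{l\in\mathbb Z}$.
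\end{itemize}
We need this convergence jointly with $\xi$. Set
\[
\tau_k(z):=(\log k)^{1/4}\sum_{l\ge1}c_{k+l}(yz)^l,\qquad\tau(z):=\sum_{l\ge1}(yz)^l\int e^{-\ii l\theta}dB .
\]

\begin{lemma}\label{LemStable}
For every bounded continuous function $\psi$ on $L^2$ and every integrable function $Z$ of $\xi$, we have $\E[\psi(\tau_k)Z]\to\E[\psi(\tau)Z]$.
\end{lemma}

\begin{proof}
The variables $Z=\exp\sum_j(2\Re(\overline{\alpha_j}\xi_j)-|\alpha_j|^2)$, with $\alpha$ finitely supported, span a dense subspace of $L^1$. So it suffices to treat them. Weighting by $Z$ amounts to replacing $\xi$ by $\xi+\alpha$. This multiplies $\sum_lc_lz^l$ by the entire function $b(z):=\exp\sum_j\alpha_jz^j/\sqrt j$, and multiplies $\cM$ by $|b|^2$.

In $\tau_k$, the coefficient $c_{k+l}$ becomes $\sum_{j\le k+l}b_jc_{k+l-j}$. We have $(\log k)^{1/4}\E|c_{k+l}|\le C(1+|l|)$ for all $l\ge-k$. So truncating the sums over $j$ and $l$ causes an error whose mean norm is small uniformly in $k$. The shifted $\tau_k$ therefore converges in law to $\sum_l(yz)^l\int e^{-\ii l\theta}b(e^{\ii\theta})\,dB$. Since $b\,dB$ is a white noise of intensity $|b|^2\cM$, this is the law of $\tau$ weighted by $Z$.
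\end{proof}

\begin{proof}[Proof of \eqref{Transition}]
In this proof $F=e^{-g_\xi}$ and $\eps_k=\eps_k(\xi)$. The squared distance from $1$ to $V$ is $\eps_k/(1+\eps_k)$. We have $1=F\sum_lc_l(yz)^l$, and the terms with $l\le k$ lie in $V$. Since $|F|=|\overline F|$ on the circle,
\[
\frac{\sqrt{\log k}}{q^k}\,\frac{\eps_k}{1+\eps_k}=\min\big\{\|\overline F(\tau_k-p)\|^2:\ p\in\operatorname{span}(1,z^{-1},\dots,z^{-k})\big\}.
\]
Both $F$ and $1/F$ are bounded and analytic on $\D$. So the spaces $\overline F\operatorname{span}(1,\dots,z^{-k})$ increase to a dense subspace of the functions with no positive Fourier mode. The minimum is continuous in $(\tau_k,g_\xi)\in L^2\times L^\infty$, uniformly in $k$. Lemma \ref{LemStable} then shows that $Y_k:=q^{-k}\sqrt{\log k}\,\eps_k$ converges in law, jointly with $\xi$, to the squared norm of the positive modes of $\overline F\tau$, namely
\[
Y:=\sum_{l\ge1}q^l\Big|\int e^{-\ii l\theta}\,\overline{F(ye^{\ii\theta})}\,dB\Big|^2 .
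\]
Given $\xi$, this is the squared norm of a Gaussian vector. Its covariance is the matrix $\cT$ built from the measure $|F(ye^{\ii\theta})|^2\cM(d\theta)$ in place of $\nu$. This measure is obtained from $\cM$ by replacing $\xi_j$ with $(1-q^j)\xi_j$.

Under the probability $(q;q)_\infty e^{S(\xi)}d\Pp$, the variables $(1-q^j)\xi_j$ are independent Gaussians of variances $1-q^j$. So the limit $\nu$ exists, and the above measure has the law of $\nu$. Therefore
\[
(q;q)_\infty\,\E\big[e^{S(\xi)-tY_k}\big]\longrightarrow\Psi(t)\qquad(k\to\infty).
\]
The convergence is uniform in $t\ge0$, since the functions are monotone and $\Psi$ is continuous on $[0,\infty]$ with $\Psi(\infty)=0$. With \eqref{PV} and \eqref{Master}, this proves \eqref{Transition} along any sequence with $k\to\infty$. For bounded $k$ both sides tend to $0$, since $\eps_k\ge\eps_{\lfloor\sqrt L\rfloor}$.
\end{proof}

\section{The escaping roots}\label{SecEsc}

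\subsection{Their density}
In this subsection $mq^k\ge1$, so that $k\le CL$. Write $R=\prod_a(1-yv_az)$, which means $v_a=1/(yW_a)$. If $R$ has no zero in $\D(1)$, set
\[
\log R=\sum_{j\ge1}a_jz^j,\qquad\Sigma(R):=\sum_{j\ge1}j|a_j|^2,\qquad\cE(R):=\sum_{j\ge1}\frac{j|a_j|^2}{q^j+j/m}.
\]
Then $a_j=-\frac{y^j}j\sum_bv_b^j$ and $e^{\Sigma(R)}=\prod_{a,b}(1-qv_a\overline{v_b})^{-1}$. Let $\cR$ be the set of such $R$ with $\sum_{j>K}j|a_j|\le L^6/\sqrt m$. Its volume is at most $\pi^k/k!$ by \eqref{Beta}, and it contains $\cR_0:=\{v\in\D^k\}$. On $\cR$,
\begin{equation}\label{SigmaE}
\Sigma\le CL^2\log L,\qquad\Sigma\le y\,\cE+1,\qquad2\Sigma\le\cE/2+Ck^2.
\end{equation}
Indeed, $j|a_j|^2\le k^2/j$, and $q^j+j/m$ is at most $y$ for $j\le K$ and at most $1/4$ for $C<j\le K$. Define
\[
\Lambda(dR):=\Un_{\cR}\,e^{2\Sigma-\cE}\frac{dR}{\pi^kq^{k(k+1)/2}}=\Un_{\cR}\,e^{2\Sigma-\cE}\frac{|\Delta(v)|^2dv}{k!\,\pi^k},\qquad\Pi_m:=\prod_{j\ge1}\Big(1+\frac{mq^j}j\Big)^{-1}.
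\]

\begin{proposition}\label{PropGas}
Let $\kappa:=m^kq^{k(k+1)/2}\,\Pi_m$. Uniformly over Borel sets $\cB\subset\cP_k$, and up to negligible terms,
\[
(1-o(1))\,\kappa\,\Lambda(\cB\cap\cR_0)\le\mu(R\in\cB)\le(1+o(1))\,\kappa\,\Lambda(\cB).
\]
\end{proposition}

\begin{proof}
Set $h:=FR-1=f/f_0-1$ and $\cG':=\{X\text{ tame},\ \|h\|\le4L^2/\sqrt m\}$. In \eqref{Decomp}, $\Xi$ has dimension $k$, so $\|\Xi\|\le L^2$ except with negligible probability. By Proposition \ref{PropRed}, the complement of $\cG'$ is negligible for $\mu$.

On $\cG'$ we have $\|R\|\le2e^M$, hence $|h|\le e^{CL^2}$ on $\D(1/r)$. Use Cauchy's estimates for $j>CL^2$, and the Cauchy--Schwarz inequality for the other $j$. This gives $\sum_jj|h_j|\le CL^5/\sqrt m$. The norm $\sum_j(1+j)|h_j|$ is submultiplicative, so $\ell:=\log(1+h)=\log R-g$ satisfies
\[
\sum_jj|\ell_j|\le CL^5/\sqrt m,\qquad\|\ell-h\|\le CL^{10}/m.
\]
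It follows that $R\in\cR$, that $\Sigma(R)=S+o(1)$, and that
\[
\prod_i|R(yX_i)|^2=e^{2S+o(1)},\qquad\|FR\|^{2n+2}=(1+\|h\|^2)^{n+1}=e^{m\|\ell\|^2+o(1)} .
\]
On $\cG'$, formula \eqref{FormR} thus becomes
\[
\mu(dX,dR)=(1+o(1))\,(m/\pi)^ke^{2\Sigma(R)}e^{-m\|\log R-g_x\|^2}\,\Pp_m(dX)\,dR.
\]
By Lemma \ref{LemGauss} and a Gaussian integration in each mode,
\[
\E_me^{-m\|\log R-g_x\|^2}=(1+o(1))\,\Pi_me^{-\cE(R)}+O(e^{-L^5}).
\]
By \eqref{SigmaE}, $m^ke^{2\Sigma}\le e^{L^3}$ on $\cR$, so negligible errors stay negligible after integration in $R$. This proves the upper bound.

Now let $R\in\cR_0$. If $X$ is tame and $\|\log R-g\|\le3L^2/\sqrt m$, then $\|\log R-g\|_1\le CL^3/\sqrt m$, since the coefficients of index $j>K$ are $O(my^j)$. Hence $(X,R)\in\cG'$. The other $X$ contribute a negligible amount to the last expectation. This proves the lower bound.
\end{proof}

\subsection{A fixed number of escaping roots}

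\begin{proof}[Proof of Theorem \ref{ThmFixed}]
Fix $v$ with $\max_a|v_a|<1/y$. As $m\to\infty$, $\cE(R)$ increases to $\sum_j\frac1j|\sum_av_a^j|^2$. This equals $-\log\prod_{a,b}(1-v_a\overline{v_b})$ if $v\in\D^k$. It is infinite if $\max_a|v_a|>1$, because $\limsup_j|\sum_av_a^j|^{1/j}=\max_a|v_a|$.

So the density of $\Lambda$ in the variable $v$ converges almost everywhere to $w_k\Un_{\D^k}$. By \eqref{SigmaE} it is uniformly bounded, and it is supported in $\D(1/y)^k$, so it converges in $L^1$. Proposition \ref{PropGas} and \eqref{Lower} give $|\mu|\sim\kappa I_k$, and the convergence in total variation given $A_{m,k}$.

Finally $m^k\sim n^k$ and $\log(\Pi_m/\Pi_n)=O(kL/m)$. The event $\{|Z_{n-k,n}|\le y\}$ is the disjoint union of the $A_{n-k',k'}$ with $k'\le k$. By the equivalent just proved, the terms with $k'<k$ are exponentially smaller than the last one.
\end{proof}

\subsection{The forbidden annulus}

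\begin{proof}[Proof of Theorem \ref{ThmAnnulus}]
We may argue along subsequences. For bounded $k$, the claim follows from Theorem \ref{ThmFixed}. So assume $k\to\infty$.

\step{Case $mq^k\ge1$} Here $\varrho=1/y$. On $\cR_0$ we have $e^{2\Sigma-\cE}\ge\prod_{a,b}(1-v_a\overline{v_b})$, so $\Lambda(\cR_0)\ge1/(2^kk!)$ by \eqref{Beta} with $\beta=4$. By Proposition \ref{PropGas} and \eqref{Lower}, we may discard any set of $\Lambda$-measure $O(e^{-k^{4/3}})$. By \eqref{SigmaE}, $\Lambda(\cE>k^3)\le e^{Ck^2-k^3/2}$. So we work on $\cB:=\cR\cap\{\cE\le k^3\}$. We claim that
\begin{equation}\label{Cover}
\int_\cB e^{\Sigma(R)}dR\le k^{Ck}q^{k(k+1)/2}.
\end{equation}

On $\cB$ we have $|a_j|^2\le k^3(q^j+1/m)$. Since $L\ge k\log(1/q)$ and $t^6e^{-t/2}$ decreases for large $t$, we also have $L^6/\sqrt m\le Ck^6y^k$. So, for large $k$,
\[
|a_j|\le k^2y^j\quad(j\le k),\qquad\sum_{j>k}|a_j|\le Ck^{3/2}y^k+\frac{k^{3/2}K+L^6}{\sqrt m}\le k^7y^k .
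\]
Partition $\cB$ according to the positions of $a_1,\dots,a_k$ in a square grid of mesh $y^k$. There are at most $\prod_{j\le k}(4k^2y^{j-k})^2$ nonempty cells. In each of them, pick $R'$ such that $e^{\Sigma(R')}$ is at least half the supremum of $e^\Sigma$ on the cell. Any $R$ in the cell satisfies $\|\log R-\log R'\|_1\le3k^7y^k$, hence
\[
\|(R-R')/R'\|\le k^8y^k .
\]
The Gram determinant of $(z^j/R')_{1\le j\le k}$ is $e^{\Sigma(R')}$. To see this for $R'=\prod_a(1-u_az)$ with distinct $u_a$, pass to the basis $z/(1-u_az)$. The change of basis has determinant $\pm\Delta(u)$, and the new Gram determinant is the Cauchy determinant $|\Delta(u)|^2\prod_{a,b}(1-u_a\overline{u_b})^{-1}$. The general case follows by continuity. So the cell lies in an ellipsoid of volume $\frac{\pi^k}{k!}(k^8y^k)^{2k}e^{-\Sigma(R')}$. Summing over the cells proves \eqref{Cover}.

By \eqref{SigmaE} and \eqref{Cover}, $\Lambda(k^{3/2}<\cE\le k^3)\le k^{Ck}e^{-(1-y)k^{3/2}}$. We may thus assume $\cE\le k^{3/2}$. The polynomial $\chi(z):=\sum_{j\le k}a_j(z/y)^j$ then satisfies
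\[
\|\chi\|_1^2\le\cE\sum_{j\le k}\Big(\frac1j+\frac1{mq^j}\Big)\le Ck^{3/2}\log k=o(k^2).
\]
Now $R(z/y)$ is the Taylor polynomial of degree $k$ of $e^\chi$. For $|z|\le1-\eta$ and large $k$,
\[
|R(z/y)-e^{\chi(z)}|\le(1-\eta)^ke^{\|\chi\|_1}<e^{-\|\chi\|_1}\le|e^{\chi(z)}| .
\]
So $R$ has no zero in $\D((1-\eta)/y)$, which is the first claim.

Let $\mathcal O$ be a neighbourhood of the uniform measure on the unit circle. This measure is the unique maximiser of $\iint\log|v-v'|$ among probability measures on $\D(1)$, and the maximum is $0$. By compactness and upper semicontinuity, there is $\eta'>0$ such that, for large $k$, $|\Delta(v)|^2\le e^{-\eta'k^2}$ whenever $\max_a|v_a|\le1+\eta'$ and $\frac1k\sum_a\delta_{v_a}\notin\mathcal O$. By \eqref{SigmaE}, those among these $v$ with $\cE\le k^{3/2}$ have $\Lambda$-measure at most $e^{Ck^{3/2}-\eta'k^2}$, so they may be discarded. Since $W_a/\varrho=1/v_a$, the second claim follows.

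\step{Case $mq^k<1$} Here $\varrho=m^{1/(2k)}<1/y$, and $|\mu|\ge c$ by \eqref{Transition}. By Proposition \ref{PropRed}, we may work under the normalisation of $\tilde\mu$. By \eqref{Marginal} and Lemma \ref{LemMoments}, the variables $m\eps_k$ and $\sum_jt^j|x_j|^2$ are tight, for each $t<1$. Hence $\sup_{\D(s)}|g|$ is tight for each $s<1/y$, and $|f_0|^2/m\to1$ in probability.

By \eqref{Decomp},
\[
Q=f_0e^g+\Theta,\qquad\Theta:=e^g\big(f_0(H-1)+\Xi\big).
\]
The linear form $f\mapsto(e^gf)_j$ has norm at most $\|e^g\|$. So, for all $j$,
\[
\E\big[|\Theta_j|^2\mid X\big]\le\|e^g\|^2\big((m+1)\eps_k+1\big),
\]
and this bound is tight. Moreover
\[
\sum_{j\le k}(1-\eta)^j\varrho^j\le\eta^{-1}\big(m^{1/4}+(1-\eta)^{k/2}\sqrt m\big)=o(\sqrt m).
\]
Take Taylor polynomials of degree $k$ in $Q=f_0e^g+\Theta$. We find that $Q/f_0-e^g\to0$ uniformly on $\D((1-\eta)\varrho)$, in probability. Since $|g|$ is tight on this disk, the first claim follows.

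For the second, set $b(z):=Q(\varrho z)/\sqrt m$. Then $|b_0|\to1$ in probability, and the above bounds show that $(1-\eta)^k\|b\|_1$ is tight for every $\eta\in(0,1)$. Given $X$ and $f_0$, the coefficient $b_k=Q_k$ is Gaussian. Its variance is at least $\|F\|^{-2}$, because the form $f\mapsto(e^gf)_k$ equals $1$ at $z^kF\in V_0$. So $1/|b_k|$ is tight, and
\[
\frac1k\log\frac{\|b\|_1}{\sqrt{|b_0b_k|}}\longrightarrow0\quad\text{in probability}.
\]
By Jensen's formula and the Erd\H{o}s--Tur\'an inequality (see \cite{HN}), this condition implies that the empirical measure of the zeroes of $b$ converges to the uniform measure on the unit circle.
\end{proof}

\section{Conclusion and perspectives}

Our results concern a fixed radius and complex Gaussian coefficients. When $y\to1$ with $m$, the annulus closes up, and one may ask at which scale it stops being forbidden. For real coefficients, one may look for a Pfaffian analogue of the density $w_k$.

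The equivalent \eqref{Master} holds for all $k$, but we have evaluated it only for fixed $k$ and from the transition window onwards. In between, Theorem \ref{ThmAnnulus} describes the escaping roots only macroscopically.

\begin{question}
If $k\to\infty$ and $k=o(\log m)$, are the microscopic statistics of the points $1/(yW_a)$ near the unit circle those of the truncated Circular Symplectic Ensemble?
\end{question}

\section{Annex : Traces of truncated unitary matrices}

We prove Lemma \ref{LemGauss} by a coupling. Let $U$ be a Haar unitary matrix of size $N:=m+1$, with eigenangles $0\le\theta_1<\dots<\theta_N<2\pi$, and let $U'$ be its upper left $m\times m$ corner. Since $\Pp_m$ is invariant under conjugation, we may take $x_j=\tr(U'^j)/\sqrt j$. Cramer's rule gives
\[
\frac{\det(I-zU')}{\det(I-zU)}=\big((I-zU)^{-1}\big)_{NN}=1+\sum_{j\ge1}\beta_jz^j,\qquad\beta_j=\frac{\sum_lE_le^{\ii j\theta_l}}{\sum_lE_l},
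\]
where the $E_l$ are independent standard exponential variables, independent of $\theta$ \cite[Proposition 3.1]{KK}. Taking logarithms,
\begin{equation}\label{Traces}
x_j=\frac{\tr U^j}{\sqrt j}-\sqrt j\,[z^j]\log\Big(1+\sum_{l\ge1}\beta_lz^l\Big).
\end{equation}

Johansson and Lambert \cite[Proposition 1.6]{JL} proved that, for large $N$ and $K\le N^{1/3}$, the law of $(\tr U^j/\sqrt j)_{j\le K}$ is within $e^{-\sqrt N}$ of the standard complex Gaussian law in total variation. We couple $\theta$ with $\xi$ accordingly, independently of $(E_l)_l$. Outside an event of probability $O(e^{-m^c})$, the following three statements hold.
\begin{enumerate}
\item $\tr U^j=\sqrt j\,\xi_j$ for $j\le K$, and $|\xi_j|\le jm^{1/10}$ for all $j$.
\item $|\theta_l-2\pi l/N|\le Cm^{-2/5}$ for all $l$. Indeed, the number of eigenangles in $[0,2\pi l/N]$ has mean $l$ and the law of a sum of $N$ independent Bernoulli variables \cite[Chapter 4]{HKPV}. Apply Hoeffding's inequality.
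\item $\sum_lE_l\ge m/2$ and, for $j\le K$,
\[
\Big|\sum_l(E_l-1)e^{2\pi\ii jl/N}\Big|\le m^{3/5},\qquad\Big|\sum_l(E_l-1)\big(e^{\ii j\theta_l}-e^{2\pi\ii jl/N}\big)\Big|\le CKm^{1/5}.
\]
This follows from the previous item and Bernstein's inequality, given $\theta$.
\end{enumerate}
For $j\le K$ set
\[
\zeta_j:=-\sqrt j\,\frac{\sum_l(E_l-1)e^{2\pi\ii jl/N}}{\sum_lE_l}
\]
if this has modulus at most $2\sqrt j\,m^{-2/5}$. In all other cases, including $j>K$, set $\zeta_j:=0$. Then $\zeta$ is independent of $\xi$, and $|\zeta|\le2Km^{-2/5}$.

When the three statements hold, $\beta_j=-\zeta_j/\sqrt j+O(K^2m^{-4/5})=O(m^{-2/5})$ for $j\le K$. Then \eqref{Traces} gives $x_j=\xi_j+\zeta_j+O(K^3m^{-4/5})$ for $j\le K$. Since $|x_j|\le m$ for all $j$, we get $d(x,\xi+\zeta)\le m^{-2/3}$. The hypothesis on $\phi$, used in both directions, yields
\[
\E_m\phi(x)=(1+o(1))\,\E\phi(\xi+\zeta)+O(e^{-L^5}).
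\]
By independence,
\[
\E\phi(\xi+\zeta)=\E\Big[\phi(\xi)\exp\Big(2\Re\sum_{j\le K}\overline{\zeta_j}\xi_j-|\zeta|^2\Big)\Big].
\]
The exponential is $1+o(1)$ on $\{|\xi|\le L^3\}$. The complement contributes at most $e^{L^4}\Pp(|\xi|>L^3-1)\le e^{-L^5}$, both to this expectation and to $\E\phi(\xi)$. This proves Lemma \ref{LemGauss}. \qed

\end{document}
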